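# On the Number of Kernel Voters Required by the C-Bound for Structured Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many kernel voters each training example must contribute for the structured-output C-bound to be applicable. One voter is enough in binary classification, and Laviolette et al. (2014) suggest the same construction for structured outputs. We prove that (i) one voter is never enough beyond two outputs, and (ii) for almost every output feature map, the required number is the least dimension of a projection of the output polytope that keeps all its vertices. The same formula holds for multiclass prediction, where it gives 2, and for prediction of $Q$ labels, where it gives $Q$. With fewer voters, there are linearly separable data on which no posterior has a positive mean margin, and exponentially many examples can be needed whatever the Gaussian bandwidth. With the suggested voters, the worst-case multilabel accuracy is exactly $2^{1-Q}$.

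## 1 Introduction

A risk bound for majority votes is useful only if the available voters can form a good vote. In binary classification, kernels provide such voters cheaply: each example $(x_j,y_j)$ contributes the single voter $y_jk(x_j,\cdot)$. Support vector machines are votes of this kind.

On the practical side, richer outputs are usually handled with more coefficients per example. One uses a coefficient per output dimension (Micchelli and Pontil, 2005) or per wrong output (Crammer and Singer, 2001; Tsochantaridis et al., 2005). Some machines keep a single coefficient, such as maximum margin regression (Szedmak et al., 2005) and the half-space machine of Mroueh et al. (2012). Mroueh et al. observe that the latter is inconsistent, and Doğan et al. (2016) compare the consistency of many multiclass machines. These analyses concern particular training losses. They leave open whether a better choice of the weights would succeed.

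On the theoretical side, the C-bound (Lacasse et al., 2007) offers a way to choose the weights, and its minimization gives the MinCq algorithm (Laviolette et al., 2011). Laviolette et al. (2014) extend the bound to any output feature map $Y$, with a view to extending MinCq. Their Remark 2 proposes the voters $k(x_j,\cdot)Y(y_j)$. Later second-order bounds are easier to estimate and optimize (Masegosa et al., 2020; Wu et al., 2021), but also take the voters as given.

We show that the voters impose a limit that no better bound can remove. Let each example contribute $r$ voters, whose output vectors depend on its label in any way. We locate the smallest workable $r$ between two geometric quantities, and determine it for almost every feature map and for the usual ones.

If all voters take values in one fixed subspace, there is a familiar obstruction: some outputs can never be predicted (see Grivas et al., 2024). That argument does not apply here, since label-dependent voters can together span the whole output space. Our main result is that, for the maps just mentioned, this freedom does not reduce $r$, even with negative weights. To our knowledge, no such lower bound was known.

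Section 2 recalls the binary case. Section 3 proves the general results. Sections 4 and 5 treat multiclass and multilabel prediction, and Section 6 concludes.

## 2 Kernel Voters in Binary Classification

A *sample* is a finite list of examples $(x_j,y_j)$ with distinct inputs in a Euclidean space. The Gaussian kernel of bandwidth $\sigma$ is $k_\sigma(x,x')=\exp(-\|x-x'\|^2/2\sigma^2)$. It is strictly positive definite.

For labels $y_j\in\{-1,+1\}$, a posterior $\rho$ on the voters $y_jk(x_j,\cdot)$ has margin $M_\rho(x,y)=y\sum_j\rho_jy_jk(x_j,x)$. Following Laviolette et al. (2014), we count a nonpositive margin as an error. The C-bound states that, for every distribution $\mathcal D$,

$$
\mathbf E_{\mathcal D}M_\rho>0\quad\Longrightarrow\quad \Pr_{\mathcal D}(M_\rho\le0)\ \le\ 1-\frac{(\mathbf E_{\mathcal D}M_\rho)^2}{\mathbf E_{\mathcal D}M_\rho^2}.\tag{1}
$$

A classical fact shows that its hypothesis can be met for every distribution on the sample.

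**Proposition 1.** *For every strictly positive definite kernel and every binary sample, some posterior has a positive margin on all examples.*

*Proof.* In the reproducing kernel Hilbert space (RKHS), let $f$ be the point of least norm in the convex hull of the voters. The voters are linearly independent, so $f\ne0$. Optimality gives $y_jf(x_j)\ge\|f\|^2$ for all $j$. ∎

## 3 A General Setting for Kernel Votes over Complex Outputs

### 3.1 Voting Schemes and Shadows

Let $\mathbf Y$ be a set of $N\ge2$ outputs, mapped by $Y$ to distinct unit vectors. The margin of a vector $v$ for the output $y$ is

$$
M(v,y)=\min_{c\ne y}\langle v,Y(y)-Y(c)\rangle .
$$

With $M_\rho(x,y)=M(\mathbf E_{h\sim\rho}h(x),y)$, statement (1) is the general C-bound of Laviolette et al. (2014, Theorem 2).

Margins depend only on the projection of $v$ on $E=\operatorname{span}\{Y(y)-Y(c):y,c\in\mathbf Y\}$. We therefore work in $E$, take orthogonal complements there, and write $d_Y=\dim E$. Define

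$$
C_y=\{v\in E:M(v,y)>0\},\qquad T_y=\operatorname{cone}\{Y(y)-Y(c):c\ne y\}.
$$

The *cells* $C_y$ are disjoint open cones, and $C_y$ contains the projection of $Y(y)$. The polyhedral cones $\overline C_y$ and $T_y$ are dual to each other. Each $T_y$ spans $E$ and contains no line.

**Definition 1.** A *scheme of width $r$* assigns vectors $Z_1(y),\dots,Z_r(y)\in E$ to each output $y$. On a sample, it provides the voters $k(x_j,\cdot)Z_a(y_j)$. Let $U_y=\operatorname{span}_aZ_a(y)$. A *signed vote* is a real combination of the voters:

$$
V=\sum_jk(x_j,\cdot)\,u_j,\qquad u_j\in U_{y_j}.
$$

The scheme is *complete* if, for the kernel $k_1$ and every sample, some posterior has a positive margin on all examples. Let $r(Y)$ be the least width of a complete scheme.

The proposal of Laviolette et al. (2014) has width one. Like their kernel voters, ours need not take values in the convex hull of the outputs. For multiclass and multilabel prediction this can be arranged by shrinking the voters and adding the centroid, which only rescales the margins.

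**Definition 2.** The *shadow dimension* $s(Y)$ is the least dimension of a subspace of $E$ that meets every cell. A subspace *touches* $y$ if it contains a nonzero vector of $\overline C_y$. The *weak shadow dimension* $s^-(Y)$ is the least dimension of a subspace that touches every output.

Project the polytope $\operatorname{conv}Y(\mathbf Y)$ on the subspace. The first condition says that the outputs become distinct vertices, a property studied for instance by Sanyal (2009). The second says that they land on the boundary.

The upper bound is the representer theorem for structured support vector machines (Tsochantaridis et al., 2005), applied to a projection.

**Theorem 1.** *There is a scheme of width $s(Y)$ such that, for every strictly positive definite kernel and every sample, some posterior has a positive margin on all examples.*

*Proof.* Let $U$ have dimension $s=s(Y)$ and contain vectors $v_y$ with $M(v_y,y)=1$. Let $P$ be the orthogonal projection on $U$.

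The generators $P(Y(y)-Y(c))$ of $PT_y$ have positive inner products with $v_y$. Rescale them into the affine space $\{u\in U:\langle u,v_y\rangle=1\}$, which has dimension $s-1$, and enclose them in a simplex. Let $Z_1(y),\dots,Z_s(y)$ be its vertices. Their cone contains $PT_y$.

Given a sample, minimize the RKHS norm of a $U$-valued function $V$ subject to $M(V(x_j),y_j)\ge1$ for all $j$. These are finitely many linear constraints, and interpolating the $v_{y_j}$ satisfies them. The optimality conditions give $V=\sum_jk(x_j,\cdot)u_j$ with $u_j\in PT_{y_j}$. So $V$ is a nonnegative combination of the voters, and normalizing its weights gives the posterior. ∎

**Remark 1.** With $s(Y)+1$ vectors that positively span $U$, a posterior can interpolate a common positive multiple of the $v_{y_j}$. The margin is then constant, and the C-bound on the sample is zero.

### 3.2 A General Lower Bound

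**Definition 3.** A scheme is *defeated* if there is a sample of at most $2d_Y+N$ examples, with linearly independent inputs in the unit ball, that has the following property. For every $\sigma\ge1$, there is a distribution on the sample under which every signed vote with kernel $k_\sigma$ has a nonpositive mean margin.

Such a sample is classified perfectly by a linear map. Yet every vote errs on it, and under that distribution the hypothesis of (1) fails for every posterior. In particular, a defeated scheme is not complete.

The next lemma first writes down a certificate of infeasibility, and then builds inputs for which the certificate is valid.

**Lemma 1.** *Let $A$ be a nonempty set of outputs, and suppose that $F=(\bigcap_{y\in A}U_y)^\perp$ is nonzero. Suppose also that*

1. *$T_y\cap F$ spans $F$ for every $y\in A$;*
2. *$\sum_{y\in A}(T_y\cap F)=F$.*

*Then the scheme is defeated, by a sample containing at least two different outputs.*

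*Proof.* Let $O_y$ be the interior of $T_y\cap F$ in $F$. It is a nonempty open cone, so $O_y-O_y=F$. It does not contain $0$, because $T_y$ contains no line. Since $O_y+(T_y\cap F)\subseteq O_y$, condition 2 gives $\sum_{y\in A}O_y=F$.

*The certificate.* We have $F=\sum_{y\in A}U_y^\perp$. Choose a basis $\psi_1,\dots,\psi_p$ of $F$ with $\psi_j\in U_{y_j}^\perp$ and $y_j\in A$. Let $\psi_1^*,\dots,\psi_p^*$ be the dual basis. For $j\le p$, write

$$
\psi_j^*=\lambda_j-\lambda_{p+j}\quad\text{with }\lambda_j,\lambda_{p+j}\in O_{y_j},
$$

and set $y_{p+j}=y_j$ and $\psi_{p+j}=-\psi_j$. For each $y\in A$, append one more index $j$ with $y_j=y$, $\psi_j=0$ and $\lambda_j\in O_y$. Choose these last vectors so that $\sum_j\lambda_j=0$.

There are $m=2p+|A|$ indices. They carry at least two outputs, since nonzero vectors of a single $T_y$ cannot sum to zero. In an orthonormal basis of $F$, let $\Lambda$ and $\Psi$ be the $m\times p$ matrices with rows $\lambda_j$ and $\psi_j$. Then

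$$
\Lambda^\top\Psi=\sum_{j\le p}\psi_j^*\psi_j^\top=I_p,\qquad \mathbf 1^\top\Lambda=0 .
$$

*The inputs.* We use the standard positive definite solution of a system of secant equations (see Schnabel, 1983):

$$
G=\Psi\Psi^\top+I_m-\Lambda(\Lambda^\top\Lambda)^{-1}\Lambda^\top .
$$

This matrix is positive semidefinite and satisfies $G\Lambda=\Psi$. If $z^\top Gz=0$, then $z=\Lambda a$ for some $a$, and $0=\Psi^\top z=a$. So $G$ is positive definite. Choose inputs $x_j$ with Gram matrix $\beta G$, for a small $\beta>0$. They are linearly independent and lie in the unit ball.

*The Gaussian kernel.* Let $\sigma\ge1$ and $t=\beta/\sigma^2\le\beta$. Then $k_\sigma(x_i,x_j)=q_iq_je^{tG_{ij}}$, where $q_i=e^{-tG_{ii}/2}$. Write the matrix $(e^{tG_{ij}})$ as $\mathbf 1\mathbf 1^\top+tG_t$, so that $G_t\to G$ as $t\to0$. The Sherman–Morrison formula gives

$$
\Lambda_t:=(G_t+t^{-1}\mathbf 1\mathbf 1^\top)^{-1}\Psi
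=G_t^{-1}\Psi-\frac{G_t^{-1}\mathbf 1\,\mathbf 1^\top G_t^{-1}\Psi}{t+\mathbf 1^\top G_t^{-1}\mathbf 1}.
$$

As $G^{-1}\Psi=\Lambda$ and $\mathbf 1^\top\Lambda=0$, we get $\Lambda_t\to\Lambda$. Fix $\beta$ so small that, for all $t\le\beta$ and all $i$, row $i$ of $\Lambda_t$ lies in $O_{y_i}$. Let $\tilde\lambda_i$ be this row divided by $q_i$. Then $\sum_ik_\sigma(x_i,x_j)\tilde\lambda_i=tq_j\psi_j$, so every signed vote satisfies

$$
\sum_i\langle V(x_i),\tilde\lambda_i\rangle=\sum_jtq_j\langle u_j,\psi_j\rangle=0 .
$$

Finally, write $\tilde\lambda_i=\sum_{c\ne y_i}\pi_{ic}(Y(y_i)-Y(c))$ with $\pi_{ic}\ge0$, and let $\pi_i=\sum_c\pi_{ic}>0$. The last identity implies $\sum_i\pi_iM(V(x_i),y_i)\le0$. Normalizing the $\pi_i$ gives the distribution. ∎

Call a scheme *proper* if $U_y$ meets $C_y$ for every $y$. An improper scheme is defeated by a single example.

**Theorem 2.** *A scheme of width $r\ge1$ is defeated in each of the following cases:*

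- *(a) $r=1$ and $N\ge3$;*
- *(b) $r<s^-(Y)$;*
- *(c) $r<d_Y$, and the cones $T_y$ cover $E$.*

*Proof.* We may assume that the scheme is proper. In each case we show that Lemma 1 applies.

(a) A line meets at most two cells. By properness, the lines $U_y$ are therefore not all equal, and their intersection is $\{0\}$. Take $A=\mathbf Y$ and $F=E$. Each $T_y$ spans $E$, and $\sum_yT_y$ contains all the vectors $\pm(Y(y)-Y(c))$, so it equals $E$.

(b) Start with $A=\mathbf Y$. Repeatedly compute $W=\bigcap_{y\in A}U_y$ and delete from $A$ the outputs that $W$ touches. The subspace $W$ only grows, so it keeps touching all deleted outputs. Since $\dim W\le r<s^-(Y)$, the set $A$ never becomes empty. The process thus stops with

$$
W\cap\overline C_y=\{0\}\quad\text{for all }y\in A .
$$

By properness, $W\ne U_y$ for $y\in A$. Hence $\dim W\le r-1$, and $F=W^\perp$ is nonzero.

If $F$ missed the interior of $T_y$ for some $y\in A$, a separating hyperplane would give a nonzero vector of $W\cap\overline C_y$. So condition 1 holds.

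Suppose that condition 2 fails. Then some nonzero $v\in F$ has a nonnegative inner product with all of $T_y\cap F$, for every $y\in A$. The dual cone of $T_y\cap F$ is $\overline C_y+W$. Hence $v+W$, which does not contain $0$, meets $\overline C_y$. The subspace $W+\mathbb Rv$ then touches every output and has dimension at most $r$. This contradicts $r<s^-(Y)$.

(c) For nonempty $A$, let $F_A=(\bigcap_{y\in A}U_y)^\perp$. It is nonzero because $r<d_Y$. Choose a minimal nonempty $A$ whose cones $T_y$ cover $F_A$. One exists, since $\mathbf Y$ has this property. Condition 2 holds for $A$.

Let $A'$ consist of the $y\in A$ for which $T_y\cap F_A$ spans $F_A$. The cones of $A'$ cover $F_A$ outside finitely many proper subspaces. Their union is closed, so they cover $F_A$, which contains $F_{A'}$. By minimality $A'=A$, which is condition 1. ∎

For $N\ge3$, Theorems 1 and 2 give

$$
\max\{2,s^-(Y)\}\ \le\ r(Y)\ \le\ s(Y).\tag{2}
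$$

The two sides differ only for degenerate feature maps.

**Theorem 3.** *Fix $N\ge3$ and $n\ge2$. For almost every choice of $N$ unit vectors in $\mathbb R^n$, we have $r(Y)=s(Y)$, and every scheme of smaller width is defeated.*

*Proof.* Let $r=\max\{2,s^-(Y)\}$. It suffices to show that $s(Y)\le r$ almost everywhere.

If $N\le n+1$, the vectors are almost always affinely independent. A simplex maps affinely onto a convex $N$-gon, vertices to vertices, so $s(Y)\le2$.

Otherwise $E=\mathbb R^n$ almost always, and we may assume $r<n$. Take an $r$-dimensional subspace $U$ that touches all outputs. Their projections lie on the boundary of a full-dimensional polytope in $U$. Shrink this polytope slightly into the open unit ball of $U$, and approximate it there by a strictly convex body. Since $r\ge2$, we can pick $N$ distinct points on the boundary of that body, arbitrarily close to the original projections. Each is a vertex of their convex hull. Since $r<n$, they lift to unit vectors arbitrarily close to the $Y(y)$.

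Thus $Y$ lies in the closure of the set $\Sigma_r$ of configurations having an $r$-dimensional projection with $N$ distinct vertices. By the Tarski–Seidenberg theorem, $\Sigma_r$ is semialgebraic. Every nonempty semialgebraic set $\Sigma$ satisfies $\dim(\overline\Sigma\setminus\Sigma)<\dim\Sigma$ (Bochnak et al., 1998, Proposition 2.8.13). The exceptional configurations therefore lie in finitely many null sets. ∎

### 3.3 The Cost of Tuning the Bandwidth

A proper scheme fits any fixed sample with signed weights once the bandwidth is small enough. Adding irrelevant coordinates makes this remedy exponentially expensive.

**Theorem 4.** *Fix a scheme and a sample $S_0$ with inputs in the unit ball. Suppose that every constant prediction, and every signed vote built on $S_0$ with $\sigma\ge1$, errs on at least a fraction $R$ of $S_0$.*

*Let $\varepsilon\in(0,1)$, $d\ge3$ and $\eta=\sqrt\varepsilon/(2Nd)$. Let $\mathcal D$ be the law of $((\eta x,\xi),y)$, where $(x,y)$ is uniform on $S_0$ and $\xi$ is independent and uniform in the unit ball of $\mathbb R^d$.*

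- *(a) Let $m\le e^{d/20}$. With probability at least $1-e^{-d/25}$ over $S\sim\mathcal D^m$, every signed vote built on $S$, with any bandwidth $\sigma>0$, has risk at least $(1-\varepsilon)R$. This remains true if both the hypothesis and the conclusion are restricted to posteriors.*
- *(b) Suppose that a linear map into the subspace $U$ of Theorem 1 has positive margins on $S_0$. Then the scheme of Theorem 1, with $\sigma=1$, can be trained to expected risk $O(d^2/m)$, where the constant does not depend on $d$ or $m$.*

The proof is in Appendix A. The samples of Lemma 1 satisfy all the hypotheses with $R=1/(2d_Y+N)$. So whenever Theorem 2 matches Theorem 1, the number of examples needed for a small constant risk drops from $e^{\Omega(d)}$ to $O(d^2)$ exactly at width $s(Y)$.

## 4 Specialization to Multiclass Prediction

Let $\mathbf Y=\mathbb Z/Q\mathbb Z$ with $Q\ge3$, and let $Y(y)$ be the $y$-th canonical vector.

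**Corollary 1.** *In multiclass prediction, $r(Y)=s(Y)=2$.*

*Proof.* Theorem 2(a) gives $r(Y)\ge2$. The vectors $v_y=(\cos(2\pi(c-y)/Q))_{c\in\mathbf Y}$ lie in a common plane, and $v_y\in C_y$. Hence $s(Y)\le2$. ∎

The projection on this plane is a regular polygon, and Theorem 1 can be realized with the two voters

$$
k(x_j,\cdot)(v_{y_j}-v_{y_j-1}),\qquad k(x_j,\cdot)(v_{y_j}-v_{y_j+1}).
$$

By Theorem 2(a), no other coding of the classes brings this number down to one. Neither does closing the voters under negation, as MinCq does, because the theorem covers signed votes.

## 5 Specialization to Multilabel Prediction

Let $\mathbf Y=\{-1,+1\}^Q$ with $Q\ge2$, and let $Y(y)=y/\sqrt Q$. A vector $v$ has a positive margin exactly when $y_\ell v_\ell>0$ for all $\ell$.

**Corollary 2.** *In multilabel prediction, $r(Y)=s(Y)=Q$.*

*Proof.* The cones $T_y$ are the closed orthants, which cover $E=\mathbb R^Q$. Apply Theorems 2(c) and 1. ∎

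Treating the labels as $Q$ separate binary problems thus uses the fewest voters possible.

**Remark 2.** Encode the rankings of $n$ items by their centered, normalized rank vectors. Then $T_y$ contains $e_a-e_b$ whenever $y_a>y_b$. Every zero-sum vector $v$ is a nonnegative combination of vectors $e_a-e_b$ with $v_a>0>v_b$. So these cones cover $E$, and $r(Y)=s(Y)=n-1$.

For the voters proposed by Laviolette et al. (2014), we can also measure the failure exactly.

**Theorem 5.** *Consider posteriors on the voters $k_\sigma(x_j,\cdot)Y(y_j)$.*

- *(a) On every sample and for every $\sigma$, some posterior has risk at most $1-2^{1-Q}$.*
- *(b) For every $\varepsilon\in(0,1)$, there is a sample in the unit ball on which each label is linearly separable, while every posterior with $\sigma\ge1$ has risk at least $1-2^{1-Q}-\varepsilon$. Every such posterior also gets at least a fraction $\frac12-\frac1{2Q}-\varepsilon$ of the individual labels wrong.*

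*Proof.* (a) The claim is clear if only one output occurs. Otherwise, apply Proposition 1 to the examples carrying the two most frequent outputs. On these examples, the labels where the two outputs differ are correct by construction. The other labels are correct because $k_\sigma>0$.

(b) Let $n=\lceil Q/\varepsilon\rceil$, $\kappa=3e^2n$ and $B=2\kappa^2$. Choose unit vectors $b_1,\dots,b_n\in\mathbb R^n$ with $\langle b_i,b_j\rangle=-1/n$ for $i\ne j$. They exist because this Gram matrix is positive definite. For every *site* $i\le n$ and every output $y$, include the example with output $y$ and input

$$
x_{y,i}=\big(y_1B^{-i}b_i,\ y_2B^{-2i}b_i,\ \dots,\ y_QB^{-Qi}b_i\big).
$$

These inputs lie in the unit ball. Since $\langle\sum_jb_j,b_i\rangle=1/n$, the vector $\sum_jb_j$ placed in block $\ell$ separates label $\ell$.

Fix a posterior and let $t=\sigma^{-2}\le1$. After absorbing positive factors, coordinate $\ell$ of the vote has the sign of

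$$
f_\ell(x)=\sum_{z\in\mathbf Y}\sum_{j\le n}\alpha_{z,j}\,z_\ell\,e^{t\langle x_{z,j},x\rangle},\qquad\alpha_{z,j}\ge0 .
$$

Let $w_j=\sum_z\alpha_{z,j}$. Call $\ell$ *active* at site $i$ if $f_\ell(x_{y,i})>f_\ell(x_{y',i})$ for some outputs $y,y'$ that first differ at $\ell$, with $y_\ell=1$.

For such a pair, block $\ell$ dominates the later blocks, because $2Q/B^2\le1$. Precisely, for every $(z,j)$ there is a $\theta\in[1,3]$ such that

$$
z_\ell\,\langle x_{z,j},\,x_{y,i}-x_{y',i}\rangle=\theta\,B^{-\ell(i+j)}\langle b_i,b_j\rangle .
$$

On $[-1,1]$, the derivative of $u\mapsto e^{tu}$ lies in $[t/e,te]$. By the mean value theorem, if $\ell$ is active at $i$ then

$$
0<3e\,B^{-\ell i}w_i-\frac1{en}\sum_{j\ne i}B^{-\ell j}w_j .
$$

Consequently,

$$
w_i>0\qquad\text{and}\qquad w_j\le\kappa B^{\ell(j-i)}w_i\quad\text{for all }j.\tag{3}
$$

Suppose that $\ell$ is active at $i$ and $\ell'$ is active at $j>i$. Using (3) at both sites gives $B^{(\ell'-\ell)(j-i)}\le\kappa^2<B$, so $\ell'\le\ell$. Active labels can therefore only decrease along the sites. It follows that there are at most $n+Q-1$ active pairs $(\ell,i)$, and that at most $Q-1$ sites have two or more active labels.

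If two examples at a site are both correct, the first label on which they differ is active there. Three distinct sign vectors cannot pairwise first differ at the same label. So a site with at most one active label has at most two correct examples. The accuracy is thus at most $2^{1-Q}+(Q-1)/n$.

Finally, suppose that $\ell$ is inactive at site $i$. Pair the examples at that site by flipping label $\ell$. In each pair, this label is wrong at least once. The fraction of wrong labels is therefore at least

$$
\frac12\Big(1-\frac{n+Q-1}{nQ}\Big)\ \ge\ \frac12-\frac1{2Q}-\varepsilon .\qquad∎
$$

On this sample, no valid risk bound can certify an accuracy appreciably above twice that of random guessing. Theorem 4 extends this to all bandwidths, on a linearly separable distribution, with up to $e^{d/20}$ training examples.

## 6 Conclusion

The C-bound carries over from binary to structured outputs, but the guarantee that one kernel voter per example satisfies its hypothesis does not. The number required is the shadow dimension for almost every feature map, and for classes, label sets and rank vectors. An extension of MinCq that fits every sample needs two kernel voters per example for multiclass prediction and $Q$ for multilabel prediction.

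Two questions remain open. For degenerate feature maps outside these families, we have only the estimates (2). We also do not know the exact worst-case risk of multilabel schemes of width strictly between $1$ and $Q$.

## Appendix A The Estimates Required to Prove Theorem 4

**Part (a).** Write the training inputs as $(\eta x_j,\xi_j)$, and let $\nu_j=\xi_j/\|\xi_j\|$. We have $\Pr(\|\xi_j\|<3/4)=(3/4)^d$. The cap $\{\xi:\|\xi\|\le1,\ \langle\xi,\nu_j\rangle\ge1/2\}$ lies in a ball of radius $\sqrt3/2$. Hence, except with probability $m^2(\sqrt3/2)^d\le e^{-d/25}$,

$$
\langle\xi_j-\xi_i,\nu_j\rangle\ge1/4\quad\text{for all }i\ne j.\tag{4}
$$

Assume (4), and fix a vote $V$ with bandwidth $\sigma$.

*Case $\sigma\ge\eta$.* Condition on the noise $\xi$ of the test point. The kernel factors as $k_{\sigma/\eta}(x_j,x)\,k_\sigma(\xi_j,\xi)$, and the second factor can be absorbed into the weights without changing their signs. As a function of $x$, the vote is then a vote built on $S_0$ with bandwidth $\sigma/\eta\ge1$. Its conditional risk is at least $R$.

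*Case $\sigma<\eta$.* Fix two outputs $c\ne c'$. The function $\langle V,Y(c)-Y(c')\rangle$ is a kernel expansion with real coefficients $\gamma_j$. If they all vanish, its sign is constant. Otherwise, up to a positive factor, it equals

$$
\sum_{j:\gamma_j\ne0}\operatorname{sign}(\gamma_j)\exp\frac{L_j(\xi)-\eta^2\|x-x_j\|^2/2}{\sigma^2},
$$

where $L_j(\xi)=\sigma^2\ln|\gamma_j|-\|\xi_j\|^2/2+\langle\xi,\xi_j\rangle$. Put $\tau=\eta^2d$, so that $\tau\ge2\eta^2+\sigma^2\ln m$. If one $L_j(\xi)$ exceeds all the others by at least $\tau$, its term outweighs their sum for every $x$ in the unit ball. The sign then does not depend on $x$.

Let $P_j$ be the part of the ball of radius $1-4\tau$ on which $L_j$ is maximal. The translate $P_j+4\tau\nu_j$ lies in the unit ball, and by (4) $L_j$ leads there by at least $\tau$. These translates are therefore disjoint. Since the $P_j$ cover the smaller ball, such a lead occurs with probability at least

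$$
(1-4\tau)^d\ \ge\ 1-4\eta^2d^2\ =\ 1-\varepsilon/N^2 .
$$

Take a union bound over the pairs $c,c'$. With probability at least $1-\varepsilon$ over $\xi$, no comparison between outputs depends on $x$. For such $\xi$ the vote does no better than a constant prediction, so its conditional risk is at least $R$.

**Part (b).** Rescale the linear map, say $H$, to have margins at least $1$ on $S_0$. In the RKHS of $k_1$, the function $z\mapsto e^{-\|z\|^2/2}\langle w,z\rangle$ has norm $\|w\|$. Inputs $z=(\eta x,\xi)$ satisfy $\|z\|^2\le2$. Hence $V^*(z)=e^{1-\|z\|^2/2}Hx$ has margin at least $1$ on the support of $\mathcal D$, and norm $O(1/\eta)=O(d)$.

Run the structured perceptron (Collins, 2002) from $V=0$. On an error at $(z,y)$, it picks $c\ne y$ with $\langle V(z),Y(y)-Y(c)\rangle\le0$ and adds $k_1(z,\cdot)P(Y(y)-Y(c))$. Each iterate is a nonnegative combination of the voters of Theorem 1.

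Each update increases $\langle V,V^*\rangle$ by at least $1$ and $\|V\|^2$ by at most $4$. So there are at most $4\|V^*\|^2=O(d^2)$ updates. A uniformly chosen iterate, among the $m$ used for prediction, has expected risk $O(d^2/m)$. Normalize its weights, or take any posterior if it is zero. ∎
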